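# SINGULAR PRIME FACTORS OF THE FREE ADDITIVE CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decompositions of a probability measure on the real line into a free convolution of one freely infinitely divisible measure and finitely or countably many singular measures. A singular measure is called *primitive* if it is not a nontrivial monotone convolution with a finitely supported right factor. A generic probability measure is primitive. We prove that a primitive measure of infinite support occurs equally often, up to translation, in all decompositions of this kind of a given measure. If all singular factors of two such decompositions are primitive, then the decompositions agree up to order and translations, apart from exchanges of $n$ measures with $n$ atoms each, where $n=7,11,13,15,21$ or $31$. All six values occur. The proofs use a monodromy group for inner functions, actions on trees and, for the list of exceptions, the classification of finite simple groups.

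## 1. Introduction

By Khintchine's theorem, every probability measure on the real line is a classical convolution of an infinitely divisible measure and at most countably many indecomposable ones. The factors are not determined by the result. For instance, the uniform measure on $\{0,\dots,5\}$ is the convolution of the uniform measures on $\{0,1\}$ and $\{0,2,4\}$, and also of those on $\{0,3\}$ and $\{0,1,2\}$.

In free probability, the corresponding theorem was proved by Chistyakov and Götze [9] and by Williams [23]. Every probability measure can be written as
$$
\mu=\mu_0\boxplus\mu_1\boxplus\mu_2\boxplus\cdots, \tag{1.1}
$$
where $\mu_0$ is freely infinitely divisible and the other factors are freely indecomposable. Again uniqueness fails in general, and even Cramér's theorem has no free analogue [6]. Belinschi [4] showed that every measure singular with respect to Lebesgue measure is indecomposable, and further examples were found by Bercovici and Wang [7]. These results do not say whether $\mu$ remembers its indecomposable factors. Numerical recovery of several factors from a known one-parameter family was considered by Ying [24].

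Decompositions of another kind were studied by Lenczewski [16]. Let $F_\mu=1/G_\mu$ be the reciprocal Cauchy transform of $\mu$. The monotone convolution is defined by
$$
F_{\rho\vartriangleright\alpha}=F_\rho\circ F_\alpha . \tag{1.2}
$$
Lenczewski read the subordination formula $F_{\mu\boxplus\nu}=F_\mu\circ F_1$ as a monotone decomposition, decomposed it further, and related the result to products of rooted graphs. We show here that monotone decompositions of the *factors* govern the uniqueness problem for (1.1).

**Definition 1.1.** A *singular decomposition* of $\mu$ is a finite or weakly convergent countable representation (1.1) in which $\mu_0$ is freely infinitely divisible, possibly a point mass, and $\mu_1,\mu_2,\dots$ are singular measures other than point masses. Such a singular measure is *primitive* if it is not of the form $\rho\vartriangleright\alpha$, where $\alpha$ is finitely supported and neither $\rho$ nor $\alpha$ is a point mass.

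Primitive measures of infinite support form a residual set in the weak topology. They include all infinitely supported measures on the integers (Proposition 2.2). Our first theorem says that they behave like prime numbers.

**Theorem 1.1.** *Let*
$$
\mu_0\boxplus\mu_1\boxplus\mu_2\boxplus\cdots=\nu_0\boxplus\nu_1\boxplus\nu_2\boxplus\cdots \tag{1.3}
$$
*be two singular decompositions. Then each primitive measure of infinite support occurs, up to translation, equally often among $\mu_1,\mu_2,\dots$ and among $\nu_1,\nu_2,\dots$*

*If all of $\mu_1,\mu_2,\dots$ are primitive of infinite support, then the two lists agree up to order and translations, and $\nu_0$ is a translate of $\mu_0$.*

Finitely supported factors bring in exceptions. If $\mu$ has $n$ atoms, then $F_\mu$ has $n-1$ real poles $t$, near which $F_\mu(z)\sim\sigma_t/(t-z)$ with $\sigma_t>0$. Each function $F_\mu(t-\sigma_t/z)$ is again a reciprocal Cauchy transform.

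**Definition 1.2.** The *packet* of $\mu$ consists of $\mu$ and these $n-1$ measures, taken up to translation. Two finitely supported primitive measures $\mu,\nu$ are *twins* if the curve $F_\mu(z)=F_\nu(z')$ in $\mathbb C^+\times\mathbb C^+$ is reducible, but $F_\nu$ is not of the form $F_\mu\circ\theta$ with $\theta$ an automorphism of $\mathbb C^+$. Their packets are then called *twin packets*.

**Theorem 1.2.** *Suppose that all $\mu_j$ and $\nu_j$, $j\ge1$, in two singular decompositions* (1.3) *are primitive. Then $\nu_0$ is a translate of $\mu_0$. After the factors common to both lists up to translation have been removed, the remaining $\mu_j$ can be grouped into packets, and the remaining $\nu_j$ into the twin packets.*

*Conversely, twin packets have the same free convolution up to translation. Twins have the same number $n$ of atoms, and they exist exactly for $n=7,11,13,15,21,31$.*

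The smallest exception comes from the points and lines of the Fano plane. Restrictions of the above kind are needed. The powers $\omega^{\boxplus t}$, $t\geq 1$ (see [9]), satisfy $\omega\boxplus\omega\boxplus\omega=\omega^{\boxplus3/2}\boxplus\omega^{\boxplus3/2}$, so arbitrary factors cannot be allowed in the second decomposition. Example 7.1 shows that the multiplicity statement in Theorem 1.1 fails for finite supports, and that Theorem 1.2 fails without primitivity. We do not classify the identities among imprimitive measures.

Our method is to continue the inverse of $F_\mu$ along Brownian paths. This assigns to each singular factor a subgroup of a monodromy group, and turns (1.3) into a linear relation between indicator functions of subgroups. The main step is to show that commensurable subgroups generate a group which acts on a tree in such a way that the edge stabilizers correspond to simply connected surfaces.

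Several of these ideas have precedents. Brownian motion is a classical tool for analytic continuation [10], and algebraic structures formed by the branches of an analytic function were studied by Stephenson [19]. Relations between subgroups underlie the constructions of Sunada [20] and of Kani and Rosen [14]. The algebraic curve of a free convolution of finitely supported measures is described by Watanabe [21]. The six exceptional degrees come from the work of Fried [13] and Feit [12] on reducibility of $f(x)-g(y)$; see also [8,17], and [3] for decomposable polynomials. That work uses the classification of finite simple groups, which is not needed for Theorem 1.1.

The paper is organized as follows. Section 2 contains preliminaries. The monodromy group is constructed in Section 3. In Section 4 we study commensurable subgroups, and in Section 5 the associated trees. Theorems 1.1 and 1.2 are proved in Sections 6 and 7.

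## 2. Preliminaries

We denote by $\kappa$ the Cayley map of $\mathbb C^+$ onto the unit disc $\mathbb D$. The class $\mathcal{RC}$ of reciprocal Cauchy transforms consists of the holomorphic maps $F:\mathbb C^+\to\mathbb C^+$ with $F(z)/z\to1$ as $z\to\infty$ nontangentially. A *truncated cone* is a set $\{|\Re w|<a\Im w,\ \Im w>b\}$ with $a,b>0$.

We recall some facts from [5]. On a suitable truncated cone, $F_\mu$ has a right inverse $F_\mu^{-1}(w)=w+o(|w|)$, which we call the *principal branch*. The transform $\phi_\mu(w)=F_\mu^{-1}(w)-w$ satisfies $\Im\phi_\mu\le0$ and is additive under $\boxplus$. If $\mu$ is freely infinitely divisible, then $\phi_\mu$ extends holomorphically to $\mathbb C^+$. Measures converge weakly if and only if their transforms converge on a common truncated cone and are uniformly $o(|w|)$ there. Moreover, the transform of a free factor of $\mu$ extends to any truncated cone on which $F_\mu^{-1}$ is defined [23, Lemma 3.1].

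Applying these facts to differences of the transforms of the partial convolutions in (1.1), we get
$$
\mu=\mu_0\boxplus\cdots\boxplus\mu_n\boxplus\lambda_n,\qquad \mu_n\to\delta_0,\quad\lambda_n\to\delta_0 . \tag{2.1}
$$
If $\lambda\to\delta_0$, then $F_\lambda(z)/z\to1$ uniformly on every truncated cone. By Rouché's theorem, the principal branches for $\mu_n$ and $\lambda_n$ are therefore defined on any prescribed truncated cone when $n$ is large.

A measure $\mu$ is singular if and only if $F_\mu$ is *inner*, that is, has real nontangential limits almost everywhere. Its support has $n<\infty$ points if and only if $F_\mu$ is a proper self-map of $\mathbb C^+$ of degree $n$.

Suppose that $F_\mu=f\circ h$, where $f,h$ are holomorphic self-maps of $\mathbb C^+$ and $h$ is proper of degree $n$. After inserting an automorphism between them, we have $h(z)=z+O(1)$ at infinity. Then $f,h\in\mathcal{RC}$, so that
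$$
\mu=\rho\vartriangleright\alpha,\qquad|\operatorname{supp}\alpha|=n. \tag{2.2}
$$

**Lemma 2.1.** *If $F\in\mathcal{RC}$, $z\ne z'$ and $F(z)=F(z')=w$, then $\Im z+\Im z'\le\Im w$.*

*Proof.* The Nevanlinna representation gives a positive measure $\sigma$ such that
$$
1+\int\frac{d\sigma(x)}{(x-z)(x-z')}=0,\qquad \int\frac{d\sigma(x)}{|x-z|^2}=\frac{\Im w}{\Im z}-1,
$$
and similarly for $z'$. The Cauchy–Schwarz inequality yields $\Im z\,\Im z'\le(\Im w-\Im z)(\Im w-\Im z')$, which is the assertion. ∎

**Proposition 2.2.** *A measure is primitive if its support has a prime number of points, or has exactly one accumulation point in $\mathbb R\cup\{\infty\}$. Primitive measures of infinite support form a residual set in the weak topology.*

*Proof.* Degrees multiply under composition, which settles the first case. If $\mu=\rho\vartriangleright\alpha$ and $\alpha$ has $n$ atoms, then $F_\alpha$ is an $n$-fold covering of the circle $\mathbb R\cup\{\infty\}$. The accumulation set of $\operatorname{supp}\mu$ is the full preimage of that of $\operatorname{supp}\rho$. This settles the second case.

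Next, let $\mathcal K_m$ be the compact set of measures supported on between $2$ and $m$ points of $[-m,m]$, with masses and mutual distances at least $1/m$. By Montel's theorem and (2.2), the set of all $\rho\vartriangleright\alpha$ with $\alpha\in\mathcal K_m$ is closed. It is nowhere dense, since it misses the measures with a prime number $p>m$ of atoms. The measures supported on at most $m$ points also form a closed nowhere dense set. Finally, the measures giving mass greater than $1-1/m$ to some open set of length less than $1/m$ form an open dense set. A measure lying in all of these open sets is singular. ∎

## 3. The monodromy group

Fix two singular decompositions (1.3). List the singular factors of both as $(\omega_j)$, and put $\varepsilon_j=1$ or $-1$ according to the side on which $\omega_j$ stands. Write $F_j=F_{\omega_j}$. Let $\Lambda$ be a truncated cone on which all principal branches are defined, and let $E$ be the countable set of critical values of all the $F_j$.

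A *lift* of a path $\gamma$ through $F_j$ is a path $z$ in $\mathbb C^+$ which avoids the critical points of $F_j$ and satisfies $F_j\circ z=\gamma$. A lift is determined by either endpoint. It persists, with the same endpoints, under small uniform perturbations of $\gamma$ with fixed endpoints.

Call a path $\gamma:[0,1]\to\mathbb C^+\setminus E$ *regular* if, for every $j$, each point of $F_j^{-1}(\{\gamma(0)\})$ is the initial point of a lift and each point of $F_j^{-1}(\{\gamma(1)\})$ is the terminal point of a lift. A regular path induces bijections between these fibres. Products and reverses of regular paths are regular.

**Lemma 3.1.** (i) *Let $W$ be a Brownian motion started at $w\in\mathbb C^+\setminus E$. Almost surely, $W$ avoids $E$ and, until it leaves $\mathbb C^+$, has a lift through every $F_j$ from every preimage of $w$.*

(ii) *For almost every pair $(w_0,w_1)$, regular paths are uniformly dense among the paths in $\mathbb C^+$ from $w_0$ to $w_1$.*

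*Proof.* Let $F_j(z)=w$, and let $Z$ be a Brownian motion started at $z$, with exit time $\tau$ from $\mathbb C^+$. By Lévy's theorem, $F_j(Z)$ is a time change of a Brownian motion $W$ run up to some time $T$. Since $W$ stays in $\mathbb C^+$ before $T$, this time is finite.

As $t\uparrow\tau$, the process $\kappa(F_j(Z_t))$ converges to the nontangential boundary value of $\kappa\circ F_j$ at $Z_\tau$ (Doob's theorem, see [11]). This value has modulus one almost surely. Hence $T$ is the exit time of $W$. Brownian motion avoids countable sets, so the time-changed path $Z$ is the required lift. There are countably many pairs $(j,z)$, which proves (i).

By (i), Fubini's theorem and time reversal, for almost every $(w_0,w_1)$ the Brownian bridge from $w_0$ to $w_1$ almost surely either leaves $\mathbb C^+$ or is regular. The law of the bridge has full support, which proves (ii). ∎

Fix $w_0\in\Lambda\setminus E$ such that (ii) holds for almost every $w_1$, and call these $w_1$ *admissible*. A loop at $w_0$ can be perturbed so that it passes through an admissible point. We thus obtain the following approximation principle.

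**(A)** *Let $\gamma$ lead from $w_0$ to $w_0$ or to an admissible point, and let finitely many lifts of $\gamma$ be given. Arbitrarily close to $\gamma$ there is a regular path with the same endpoints, which has lifts with the same endpoints as the given ones.*

**Definition 3.1.** The *monodromy group* $\Gamma$ is the group of permutations of $\bigsqcup_jF_j^{-1}(\{w_0\})$ induced by regular loops at $w_0$. The *subgroup $H_j$ of $\omega_j$* is the stabilizer of the principal point $x_j=F_j^{-1}(w_0)$.

By (A), $\Gamma$ is transitive on each fibre. For finitely many proper maps $F_j$, it induces their usual monodromy group.

**Proposition 3.2.** *Every $g\in\Gamma$ lies in all but finitely many $H_j$, and*
$$
\sum_{j:\ g\notin H_j}\varepsilon_j=0. \tag{3.1}
$$

*Proof.* Represent $g$ by a regular loop $\gamma$, contained in a truncated cone $\Lambda'\supset\Lambda$. Apply (2.1) to both decompositions, with $n$ so large that the principal branches of the later factors and of both remainders are defined on $\Lambda'$. The subgroups of these later factors contain $g$.

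Let $J$ be the finite set of the other indices. By (1.3), the function $\psi=\sum_{j\in J}\varepsilon_j\phi_{\omega_j}$ is a signed sum of the transforms of $\mu_0$, $\nu_0$ and the two remainders. Hence it extends holomorphically to $\Lambda'$.

Follow $\gamma$ by a regular path in $\Lambda$ from $w_0$ to an admissible point $w_1$. Let $z_j$ be the terminal point of the lift from $x_j$. Analytic continuation gives
$$
\sum_{j\in J}\varepsilon_j(z_j-w_1)=\psi(w_1).
$$
Here $z_j=F_j^{-1}(w_1)$ exactly when $g\in H_j$. Let $w_1\to\infty$ in $\Lambda$. Then $\Im z_j/\Im w_1$ tends to $1$ if $g\in H_j$, and to $0$ otherwise, by Lemma 2.1. Since $\psi(w_1)=o(\Im w_1)$, we obtain (3.1). ∎

## 4. Commensurable subgroups

In the next lemma, either function may also be the identity map, whose subgroup is $\Gamma$.

**Lemma 4.1.** *Suppose that $[H_i:H_i\cap H_j]=d<\infty$. Then there is a monic polynomial $P(z,\zeta)$ of degree $d$ in $\zeta$, with coefficients holomorphic in $z\in\mathbb C^+$ and all roots in $\mathbb D$, such that*
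$$
P\big(F_i^{-1}(w),\kappa(F_j^{-1}(w))\big)=0,\qquad w\in\Lambda .
$$

*Proof.* Call $(z,z')$ *accessible* if $z,z'$ are the terminal points of lifts of one path, through $F_i$ and $F_j$, starting at $x_i$ and $x_j$. Let $n(z)$ be the number of accessible pairs with first coordinate $z$. Each accessible pair lies on a local holomorphic graph of accessible pairs, so the sets $\{n\ge m\}$ are open. By (A), $n(x_i)=d$.

If $n>d$ somewhere, then $n(z)>d$ at a point $z$ for which $F_i(z)$ is admissible. By (A), some regular path has a lift from $x_i$ to $z$. Its reverse maps the accessible pairs over $z$ injectively to those over $x_i$, a contradiction. Thus $U=\{n=d\}$ is open.

Let $Z$ be a Brownian motion started at $x_i$. By Lemma 3.1(i), all $d$ pairs over $x_i$ can be continued along $F_i(Z)$, and they remain distinct. Hence $Z$ almost surely stays in $U$ until it leaves $\mathbb C^+$. The relatively closed set $\mathbb C^+\setminus U$ is therefore polar.

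On $U$ put $P(z,\zeta)=\prod(\zeta-\kappa(z'))$, the product being over the accessible pairs $(z,z')$. The coefficients are bounded and holomorphic, so they extend across the polar set. The largest modulus of a root is subharmonic, at most $1$, and less than $1$ on $U$. Hence it is less than $1$ everywhere. ∎

**Corollary 4.2.** *We have $H_i=H_j$ if and only if $\omega_i$ and $\omega_j$ are translates. The index $[\Gamma:H_j]$ is finite if and only if $\omega_j$ is finitely supported, and it then equals the number of atoms. In particular, $H_j\ne\Gamma$.*

*Proof.* If $H_i=H_j$, the lemma with $d=1$ gives mutually inverse self-maps of $\mathbb C^+$ which carry one principal branch to the other. The asymptotics at infinity show that they are translations. The converse is clear.

If $[\Gamma:H_j]<\infty$, the lemma gives $P(F_j(z),\kappa(z))=0$ on $\mathbb C^+$, so $F_j$ is proper. The rest follows from transitivity on the fibre. ∎

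Two subgroups are *commensurable* if their intersection has finite index in both. In the rest of this section and in Section 5, let $H_1,\dots,H_k$ be pairwise commensurable. Let $X$ be the normalization of the irreducible component of the analytic curve
$$
\{F_1(z_1)=\dots=F_k(z_k)\}\subset(\mathbb C^+)^k
$$
which contains the principal branches. It carries the functions $z_i$ and $w=F_i\circ z_i$, and the base point $x_0=(x_1,\dots,x_k)$. Over $\mathbb C^+\setminus E$ the curve is smooth and $w$ is a local coordinate. By (A), the points over $w_0$ form the orbit $\Gamma x_0$.

**Lemma 4.3.** *Each $z_i:X\to\mathbb C^+$ is proper and has finitely many critical points.*

*Proof.* The equations of Lemma 4.1 hold on $X$. They show that all $z_j$ stay in compact sets when $z_i$ does, so $z_i$ is proper. Let $d$ be its degree.

We next show that $z_j$ is algebraic over $z_i$, as in the theory of distinguished varieties [2]. Pass to disc coordinates, and put $Q(z,\zeta)=\prod_{z_i(x)=z}(\zeta-z_j(x))$, counting multiplicities. For $0<|a|<1$, the function
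$$
b_a(z)=\prod_{z_i(x)=z}\frac{z_j(x)-a}{1-\bar az_j(x)}
$$
is holomorphic in $\mathbb D$. Its modulus tends to $1$ at the boundary, because $z_j$ is proper. Hence it is a finite Blaschke product. The equations
$$
(-1)^dQ(z,a)=b_a(z)\,\bar a^dQ(z,1/\bar a)
$$
form a linear system for the coefficients of $Q$, with rational coefficients.

If $\widetilde Q$ is another monic solution of degree $d$, then $\widetilde Q/Q$ takes the same value at $a$ and $1/\bar a$. It is thus both meromorphic and antimeromorphic in $a$, hence constant, and $\widetilde Q=Q$. The solution is unique, so it is rational in $z$.

Consequently, outside the preimage of a finite set of values of $z_i$, all the $z_j$ are locally holomorphic functions of $z_i$. Since $X$ is the normalization of its image, $z_i$ has no critical points there. ∎

Let $\sim$ be the equivalence relation on $X$ generated by the identifications $x\sim x'$ whenever $z_i(x)=z_i(x')$ for some $i$. By a *branched covering* we mean a map for which every point of the base has a disc neighbourhood whose preimage is a disjoint union of discs, each mapped like $\zeta\mapsto\zeta^e$. Its degree may be infinite.

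**Lemma 4.4.** *The quotient $Y=X/\!\sim$ is a Riemann surface, and $q:X\to Y$ is a branched covering. There are branched coverings $q_i:\mathbb C^+\to Y$ and a holomorphic map $F_Y:Y\to\mathbb C^+$ such that $q=q_i\circ z_i$ and $F_i=F_Y\circ q_i$.*

*Proof.* Fix $x\in X$, and let $\Delta$ be a disc centred at $w(x)$. Call a component of $w^{-1}(\Delta)$ or $F_i^{-1}(\Delta)$ *standard* if it maps properly onto $\Delta$ without branching over the punctured disc $\Delta^*$. Such a map has the form $\zeta\mapsto\zeta^e$. Take $\Delta$ so small that the component $U$ containing $x$ is standard, and that no critical point of any $z_i$ lies over $\Delta^*$.

Since $z_i$ is proper, it maps each component of $w^{-1}(\Delta)$ onto a component of $F_i^{-1}(\Delta)$. The image of a standard component is standard, and so is each component over a standard one. Hence the saturation of $U$ is a union of standard components, whose centres are equivalent to $x$.

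These components are unbranched coverings over $\Delta^*$, so any chain of identifications can be moved along any path in $\Delta^*$. Choose a coordinate on $U$ with $w-w(x)=\zeta^e$. It follows that the set of $e$-th roots of unity $\theta$ with $\zeta\sim\theta\zeta$ does not depend on $\zeta\ne0$. This set is a group, of order $e'$, say, and $\zeta^{e'}$ is a chart on $q(U)$. Every component of the saturation maps properly and holomorphically onto $q(U)$, without branching off the centre.

Inequivalent points with the same value of $w$ have disjoint saturated neighbourhoods of this kind, for a common $\Delta$. Points with different values are separated by $w$. So $Y$ is Hausdorff. The maps $q_i$ and $F_Y$ exist by the definition of $\sim$, and the same local description applies to $q_i$. ∎

## 5. Actions on trees

Let $B\subset Y$ be the closed discrete set of branch values of $q$. Put $y_0=q(x_0)$ and $\Pi=\pi_1(Y\setminus B,y_0)$. Let $N$ and $A_i$ be the subgroups of $\Pi$ belonging to the coverings $q$ and $q_i$. Then $N=\bigcap A_i$, and $N$ has finite index in each $A_i$. The fibre $q^{-1}(y_0)=\Pi/N$ is one equivalence class, so the $A_i$ generate $\Pi$. In particular, all conjugates of $N$ are commensurable with $N$.

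Let $\mathcal O$ be the family of subgroups of $\Pi$ which are commensurable with $N$ and contain an intersection of finitely many conjugates of $N$. A subgroup $S$ containing a member of $\mathcal O$ defines a branched covering $X_S\to Y$. We call $S\in\mathcal O$ a *disc subgroup* if $X_S$ is simply connected. The $A_i$ are disc subgroups.

**Lemma 5.1.** (i) *For $S\subset S'$ in $\mathcal O$, both surfaces have finite first Betti number, and $X_S\to X_{S'}$ has finitely many critical points.*

(ii) *If $G$ is generated by members of $\mathcal O$, one of which is a disc subgroup, then $X_G\cong\mathbb C^+$.*

(iii) *A disc subgroup is not a union of finitely many proper disc subgroups.*

*Proof.* (i) The group $S$ contains the pointwise stabilizer $N'$ of a finite subset of $q^{-1}(y_0)$, which we may take to be connected by elementary identifications. The surface $X_{N'}$ is then a component of an iterated fibre product of copies of $X$ along the maps $z_i$. By Lemma 4.3, it is a finite covering of $\mathbb C^+$ with finitely many critical points, so its first Betti number is finite. By transfer, the same holds for $X_S$ and $X_{S'}$. The Riemann–Hurwitz formula, applied to an exhaustion of $X_{S'}$, now bounds the number of critical points.

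(ii) The surface $X_G$ has a nonconstant holomorphic map to $\mathbb C^+$. Hence it is noncompact and $\pi_1(X_G)$ is free. This group is a quotient of $G$ in which the disc subgroup has trivial image. The other generating subgroups have finite image, hence trivial image. So $X_G$ is simply connected, and uniformization gives the assertion.

(iii) A proper disc subgroup $C$ of a disc subgroup $A$ defines a finite Blaschke product $X_C\to X_A$ of degree at least two. Take a loop in $X_A$ which avoids the preimage of $B$ and goes once around a disc containing the critical values of all the given maps. It acts as a full cycle on each of their fibres, so it lies in none of the subgroups. ∎

By (ii), $Y\cong\mathbb C^+$. Choose a properly embedded ray $\Sigma\subset Y$ containing $B$, and make it a locally finite graph whose vertices include $B$. Its preimage $\Sigma_S$ in $X_S$ is a locally finite graph, onto which $X_S$ retracts by deformation. Given an edge of $\Sigma_G$, we may identify the edges of $\Sigma_S$ over it with $G/S$, compatibly for all $S\subset G$.

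We shall use the Stallings–Abels theorem [1,15] in the following form. Suppose that a totally disconnected locally compact group acts vertex-transitively, with compact open stabilizers, on a connected locally finite graph with more than one end. Then it acts on a tree, without inversions, with one orbit of edges, with compact open edge stabilizers and with no fixed vertex.

**Theorem 5.2.** *Let $A$ be a disc subgroup, let $K\in\mathcal O$, and suppose that $A$ has infinite index in $G=\langle A,K\rangle$. Then $G$ acts on a tree $\mathcal T$, without inversions and with no fixed vertex, so that all edge stabilizers are disc subgroups.*

*Proof.* Put $L=A\cap K$. Let $\mathcal X$ be the graph on $G/L$ in which two cosets are adjacent if they have the same image in $G/A$ or in $G/K$. It is connected and locally finite. Note that $\Sigma_G$ and $\Sigma_A$ are trees.

*Step 1: two essential vertices.* Call a vertex $u$ of $\Sigma_G$ *essential* if infinitely many critical points of $X_L\to X_G$ lie over it. The fibre over $u$ is infinite. Like the nearby fibres, it is connected by the relations of having the same image in $X_A$ or in $X_K$. Unless it contains one of the finitely many critical points of $X_L\to X_A$ or $X_L\to X_K$, the local degree is therefore constant on it. Thus only finitely many branch values are inessential.

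Suppose that at most one vertex is essential. Since $X_G$ is simply connected, the action of $G$ on $G/L$ is then generated by one permutation with finite cycles and finitely many permutations with finite support. Such a group has finite orbits. Indeed, the cycles of the first permutation through the finite supports form a finite invariant set, and its other cycles are orbits. This contradicts $[G:L]=\infty$. Hence there are two essential vertices. Choose an oriented edge $\epsilon$ of $\Sigma_G$ which separates them.

*Step 2: $\mathcal X$ has more than one end.* Choose a base vertex in $\Sigma_L$, and take its images as base vertices of $\Sigma_A$ and $\Sigma_K$. In each of these graphs, call an edge over $\epsilon$ *outgoing* if it separates the graph and its tail is on the side of the base vertex. Let $O\subset G/L$ be the set of outgoing edges of $\Sigma_L$.

Take a finite connected subgraph of $\Sigma_K$ containing the base vertex, all cycles and all critical values of $\Sigma_L\to\Sigma_K$. Any edge outside it cuts off a tree without critical values. This tree lifts isomorphically to trees in $\Sigma_L$ which are cut off by the lifts of the edge and miss the base vertex. So, with finitely many exceptions, an edge of $\Sigma_L$ is outgoing if and only if its image in $\Sigma_K$ is. The same holds for $\Sigma_A$. Hence $O$ has finite boundary in $\mathcal X$.

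Let $u$ be an essential vertex on the tail side of $\epsilon$. Infinitely many critical points of $X_A\to X_G$ lie over $u$. Consider a component of the preimage in $\Sigma_A$ of the tail side, and suppose that it contains $m$ of them, where $1\le m\le\infty$. Its degree is at least $2m$, so at least $2m$ edges over $\epsilon$ leave it. At most one of these leads towards the base vertex, and the others are outgoing. Therefore $O$ is infinite. The same argument on the head side shows that its complement is infinite. Thus $\mathcal X$ has more than one end.

*Step 3: the tree.* Apply the Stallings–Abels theorem to the closure of the image of $G$ in $\operatorname{Aut}(\mathcal X)$. Stabilizers in the resulting tree $\mathcal T$ are open, so $G$ itself is transitive on edges and fixes no vertex. In particular, $\mathcal T$ has no leaves. The stabilizer $C\subset G$ of an edge is the preimage of a compact open subgroup, so $C\in\mathcal O$.

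*Step 4: $C$ is a disc subgroup.* Fix any edge of $\Sigma_G$, and identify the edges of $\Sigma_C$ over it with the edges of $\mathcal T$. A real $1$-cycle on $\Sigma_C$ restricts to a finitely supported function $\varphi$ on these edges. The space of cycles is finite-dimensional, so the union $\Phi$ of all these supports is finite.

Suppose that $\Phi\ne\emptyset$. Choose $e\in\Phi$ with an endpoint $v$ which lies on no other edge of $\Phi$. Choose a cycle with $\varphi(e)\ne0$, and an edge $e'\ne e$ at $v$. The graph $\Sigma_{G_e\cap G_{e'}}$ is a finite branched covering of $\Sigma_C$ in two ways. Over the fixed edge, these are the two projections of the orbit $G\cdot(e,e')$. Pull the cycle back by the first and push it forward by the second. The result is a cycle whose value at $e'$ is
$$
\sum_{a\in G_{e'}e}\varphi(a)=\varphi(e)\ne0,
$$
because all edges of $G_{e'}e$ contain $v$. Hence $e'\in\Phi$, a contradiction.

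So every cycle vanishes over every edge of $\Sigma_G$, and $\Sigma_C$ is a tree. ∎

In this situation $A$ and $K$ have finite orbits on $\mathcal T$, so each fixes a subtree. The two subtrees are disjoint. Let $e$ be an edge of the shortest path between them. Then
$$
A\cap K\subset G_e,\qquad A\not\subset G_e,\qquad K\not\subset G_e .
$$
Let $\mathcal T_A$ and $\mathcal T_K$ be the components of $\mathcal T\setminus e$ containing the two subtrees. Elements of $A$ preserve the distance from a vertex of $\mathcal T_A$, and similarly for $K$. This gives the ping-pong inclusions
$$
a(\mathcal T_K\cup e)\subset\mathcal T_A,\qquad b(\mathcal T_A\cup e)\subset\mathcal T_K\qquad(a\in A\setminus G_e,\ b\in K\setminus G_e). \tag{5.1}
$$

**Corollary 5.3.** *Let $A$ be a disc subgroup which is maximal in $\mathcal O$. If $K\in\mathcal O$ and $K\not\subset A$, then $A\cap K$ is contained in a proper disc subgroup of $A$.*

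*Proof.* We use induction on $[A:L]$, where $L=A\cap K$. We may replace $K$ by a subgroup which is minimal among those properly containing $L$. By maximality, $A$ has infinite index in $G=\langle A,K\rangle$. Take $e$ as above. The minimality of $K$ gives $K\cap G_e=L$.

If $G_e\subset A$, then $G_e$ is the required subgroup. Suppose that $G_e\not\subset A$. If we had $A\cap G_e=L$, then (5.1) would show that every alternating product of elements of $A\setminus L$ and $K\setminus L$ moves $e$. This would give $G_e=L\subset A$. Hence $A\cap G_e$ properly contains $L$, and the induction hypothesis applies to $G_e$ in place of $K$. ∎

## 6. Prime factors

For a subgroup $H\subset\Gamma$, put $c(H)=\sum_{j:\,H_j=H}\varepsilon_j$. This sum is finite, by Proposition 3.2 and Corollary 4.2. If $H=H_j$, it is the difference of the multiplicities of $\omega_j$, up to translation, on the two sides of (1.3).

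Fix $g_0\in\Gamma$. Let $\mathcal I$ be any finite set of subgroups which includes all $H$ with $c(H)\ne0$ and $g_0\notin H$. If $g_0\in H$, then $g_0g\in H$ exactly when $g\in H$. Comparing (3.1) for $g$ and $g_0g$, we obtain
$$
\sum_{H\in\mathcal I}c(H)\,1_H(g_0g)=\sum_{H\in\mathcal I}c(H)\,1_H(g),\qquad g\in\Gamma. \tag{6.1}
$$

**Lemma 6.1.** *Suppose that a finite linear combination of indicator functions of left cosets vanishes. Then so does its part belonging to each commensurability class of subgroups.*

*Proof.* Order the classes which occur by inclusion up to finite index, and take a maximal one. Let $M$ be the intersection of the subgroups which occur in this class. The corresponding part is constant on left cosets of $M$. If it is nonzero on $gM$, then $gM$ is covered by the cosets from the other classes. Thus $M$ is covered by finitely many cosets of subgroups of infinite index in $M$. This is impossible by Neumann's lemma [18]. Remove this part and repeat. ∎

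*Proof of Theorem 1.1.* Suppose that $\omega_1$ is primitive of infinite support and that $c(H_1)\ne0$. Choose $g_0\notin H_1$ and a set $\mathcal I$ as above, all of whose members have $c(H)\neq0$. Renumber so that $H_1,\dots,H_k$ are its distinct members commensurable with $H_1$. By (6.1) and Lemma 6.1, the function $\sum_{i\le k}c(H_i)1_{H_i}$ is invariant under left multiplication by $g_0$.

Construct $X$, $Y$ and $\Pi$ for these subgroups. Our function becomes the $g_0$-invariant function
$$
f(x)=\sum_{i:\ z_i(x)=x_i}c(H_i)
$$
on the points of $X$ over $w_0$. It is supported in $q^{-1}(y_0)=\Pi/N$, where it equals $\sum c(H_i)1_{A_i}$. The subgroups $A_i$ are distinct, since the $H_i$ are.

First, $A_1$ is maximal in $\mathcal O$. Indeed, if $A_1\subsetneq S\in\mathcal O$, then $X_S\cong\mathbb C^+$ by Lemma 5.1(ii). So $F_1$ factors through a proper self-map of $\mathbb C^+$ of degree at least two. By (2.2), $\omega_1=\rho\vartriangleright\alpha$ with $\alpha$ finitely supported and not a point mass. Nor is $\rho$ a point mass, because $\omega_1$ has infinite support. This contradicts primitivity.

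For $i\ge2$, the intersection $A_1\cap A_i$ lies in a proper disc subgroup $C_i$ of $A_1$. If $A_i\subset A_1$ we take $C_i=A_i$, and otherwise we use Corollary 5.3. Hence
$$
f(a)=c(H_1)\ne0\qquad\text{for } a\in A_1\setminus(C_2\cup\dots\cup C_k). \tag{6.2}
$$
By Lemma 5.1(iii) such elements exist, so $f$ has nonempty finite support.

A regular loop representing $g_0$ lifts to $X$ from every point of $q^{-1}(y_0)$. These lifts project to a single path in $Y\setminus B$. That path is closed, since $g_0$ preserves the support of $f$. It defines an element of $\Pi$ which preserves $f$ and does not lie in $A_1$. Therefore the group
$$
K=\{b\in\Pi:\ f(bx)=f(x)\text{ for all }x\in\Pi/N\}
$$
is not contained in $A_1$. It permutes the finite support of $f$ and contains the pointwise stabilizer of this support, so $K\in\mathcal O$.

Apply Theorem 5.2 to $G=\langle A_1,K\rangle$, and take $e$ as in (5.1). As before, $A_1\cap G_e$ lies in a proper disc subgroup $C_1$ of $A_1$. By Lemma 5.1(iii), we can choose
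$$
a\in A_1\setminus(C_1\cup\dots\cup C_k),\qquad b\in K\setminus G_e .
$$
By (5.1), $ba$ maps $\mathcal T_K\cup e$ into $\mathcal T_K$. So no positive power of $ba$ lies in $G_e$. On the other hand, every element of $A_i$ has a positive power in $G_e$, by commensurability. Hence $ba$ belongs to none of the $A_i$, and $f(ba)=0$. But $f(ba)=f(a)\ne0$ by (6.2). This contradiction proves the first assertion.

If all $\mu_j$, $j\ge1$, are primitive of infinite support, it follows that $c(H)\le0$ for every $H$. Since the subgroups $H_j$ are proper, (3.1) forces $c(H)=0$ for every $H$. So the lists agree. The series $\sum_{j\ge1}\Im\phi_{\mu_j}$ has nonpositive terms, and is unchanged by permutations and translations of the measures. Hence $\Im\phi_{\mu_0}=\Im\phi_{\nu_0}$, and $\mu_0,\nu_0$ are translates. ∎

## 7. Finitely supported factors

We need the following theorem [8,12,13,17]. Let $f,g\in\mathbb C[x]$ be indecomposable polynomials of degree at least two. Suppose that $f(x)-g(y)$ is reducible, and that $g\ne f\circ\ell$ for every linear $\ell$. Then $f$ and $g$ have the same degree $n\in\{7,11,13,15,21,31\}$, and $f-t$, $g-t$ have the same splitting field over $\mathbb C(t)$. Its Galois group is, respectively,
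$$
PSL_3(2),\quad PSL_2(11),\quad PSL_3(3),\quad PSL_4(2),\quad P\Gamma L_3(4),\quad PSL_5(2).
$$
It acts doubly transitively on the two sets of roots, with the same permutation character. These are its actions on the points and the blocks of a symmetric design, with blocks of size $r$, where $2\le r\le n-2$. All six degrees occur. Each of these groups has exactly two conjugacy classes of subgroups of index $n$.

This theorem applies to finitely supported measures. Identify the target $\mathbb C^+$ with $\mathbb C$ by an orientation-preserving homeomorphism, and pull back the complex structure. Proper self-maps of $\mathbb C^+$ then become polynomials with the same monodromy. By (2.2), primitive measures give indecomposable polynomials.

Conversely, restrict a pair of polynomials to the preimages of a disc containing all their critical values. These preimages are discs. After uniformization and normalization at infinity, we obtain two elements of $\mathcal{RC}$ with the given monodromy. Hence twins exist exactly in the six degrees listed.

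If the subgroups of two finitely supported measures $\mu,\nu$ are conjugate, then $F_\nu=F_\mu\circ\theta$ for an automorphism $\theta$ of $\mathbb C^+$. The point $\theta(\infty)$ is a pole of $F_\mu$, possibly $\infty$, and it determines $\nu$ up to translation. Thus $\nu$ belongs to the packet of $\mu$. The $n$ members of the packet correspond to the $n$ inverse branches of $F_\mu$ near infinity, and their subgroups are the $n$ point stabilizers.

*Proof of Theorem 1.2.* By Theorem 1.1, $c(H)=0$ whenever $H$ has infinite index. Consider the subgroups of the finitely supported factors, together with their conjugates. Call two of them, $H$ and $K$, *linked* if $\Gamma$ is not transitive on $\Gamma/H\times\Gamma/K$. By the theorem just quoted, this is an equivalence relation. Each class $\mathcal F$ consists of one conjugacy class, or of the point and block stabilizers of one of the designs.

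*Step 1: the function $f_{\mathcal F}=\sum_{H\in\mathcal F}c(H)1_H$ is constant.* Fix $g_0$, and take for $\mathcal I$ in (6.1) a finite union of classes which includes $\mathcal F$. Pass to a finite quotient of $\Gamma$ over which all these functions are defined, with the uniform probability $\mathbb P$.

For each class, the functions $1_{gH}-\mathbb P(H)$ span a subspace invariant under left translations. Cosets of unlinked subgroups are independent events, so these subspaces are mutually orthogonal. Hence (6.1) shows that $f_{\mathcal F}$ is invariant under $g_0$. As $g_0$ is arbitrary, $f_{\mathcal F}$ is constant.

*Step 2: one conjugacy class.* Let $\mathcal F$ consist of the point stabilizers $H_x$ of a primitive action of degree $n$. A loop around all critical values acts as an $n$-cycle. By the theorems of Burnside and Schur [22], the action is doubly transitive, or $n$ is prime and the group is contained in $AGL_1(n)$.

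If the action is regular, then $\mathcal F$ has one member, which is a proper subgroup, and its coefficient vanishes. Otherwise the $H_x$ are distinct, and $\mathbb P(H_x\cap H_y)$ has the same value, less than $1/n$, for all $x\ne y$. Taking the inner product of $f_{\mathcal F}$ with each $1_{H_y}$, we find that $c(H_y)$ does not depend on $y$. So $f_{\mathcal F}$ is a multiple of the permutation character. This character is not constant, so all coefficients vanish.

*Step 3: a design.* Let $H_x$ and $K_\beta$ be the point and block stabilizers, and let $M$ be the incidence matrix. On vectors with sum zero, $M$ and $M^{T}$ multiply norms by $\sqrt m$, where $m=r(n-r)/(n-1)\ge1$.

Distinct stabilizers of the same kind intersect with probability $1/(n(n-1))$. The two permutation characters agree, so there are exactly two orbits on pairs $(x,\beta)$. Hence $\mathbb P(H_x\cap K_\beta)$ equals $1/(nr)$ if $x\in\beta$, and $1/(n(n-r))$ otherwise.

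Let $u$ and $v$ be the projections of $(c(H_x))_x$ and $(c(K_\beta))_\beta$ onto the vectors with sum zero. Taking inner products of the constant $f_{\mathcal F}$ with all the indicators gives
$$
su+tMv=0,\qquad sv+tM^{T}u=0,\qquad s=\frac{n-2}{n(n-1)},\quad t=\frac{n-2r}{nr(n-r)}.
$$
Since
$$
|t|\sqrt m=\frac{|n-2r|}{n(n-1)\sqrt m}<s,
$$
we get $u=v=0$. So $c$ is constant on the points and constant on the blocks. The two constants are opposite, because the common permutation character is not constant. Thus one side of (1.3) has some number of extra copies of a packet, and the other has the same number of extra copies of its twin.

*Step 4: twin packets.* Let $\mathcal P,\mathcal P'$ be twin packets, and put
$$
h=\sum_{\omega\in\mathcal P}F_\omega^{-1}-\sum_{\omega\in\mathcal P'}F_\omega^{-1}.
$$
This function continues to a finite branched covering of $\mathbb C^+$. It is real on the boundary over $\mathbb R$, since all preimages of real points are real.

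On a sheet near $w=\infty$, a summand is $w+O(1)$ if it lies on its principal branch, and is bounded otherwise. The numbers of principal summands in the two sums are the values of the two permutation characters at one group element, so they are equal. Hence $h$ is bounded, and the maximum principle gives $\Im h=0$. Therefore $h$ is a real constant, and the two free convolutions are translates.

It follows that $\sum_{j\ge1}\Im\phi_{\mu_j}=\sum_{j\ge1}\Im\phi_{\nu_j}$. As in Section 6, $\mu_0$ and $\nu_0$ are translates. ∎

**Example 7.1.** Let $\beta(\sigma,t)$ be the two-point measure with reciprocal Cauchy transform $z-\sigma/(z-t)$. For $a>b>0$, put $s=a+b$ and $d=a-b$. Then, for every real $t$,
$$
\begin{aligned}
&\beta(s^2,t)\boxplus\big(\beta(4ab,t)\vartriangleright\beta(a^2,t)\big)\boxplus\big(\beta(4ab,t)\vartriangleright\beta(b^2,t)\big)\\
&\quad=\beta(4ab,t)\boxplus\big(\beta(s^2,t)\vartriangleright\beta(ab,t+d)\big)\boxplus\big(\beta(s^2,t)\vartriangleright\beta(ab,t-d)\big).
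\end{aligned}\tag{7.1}
$$
Conjugating all transforms by a translation, we may take $t=0$. Let $x,y$ be the principal solutions of $x-4ab/x=w=y-s^2/y$. The sums of the principal branches on the two sides are $x+y+\frac12R_1$ and $x+y+\frac12R_2$, where
$$
R_1=\sqrt{x^2+4a^2}+\sqrt{x^2+4b^2},\qquad R_2=\sqrt{y^2+s^2-2dy}+\sqrt{y^2+s^2+2dy}.
$$
The products of the two square roots are $x(2y-w)$ and $y(2x-w)$, respectively. Squaring gives $R_1^2=4(xy+s^2)=R_2^2$, which proves (7.1).

The primitive measure $\beta(s^2,t)$ occurs on the left and not on the right. The four factors with four atoms are imprimitive.

**Remark 7.1.** Free and comb products of rooted graphs correspond to $\boxplus$ and $\vartriangleright$; see [16]. Theorems 1.1 and 1.2 therefore describe what the spectral distribution at the root of a free product reveals about its factors, when their distributions are singular.

The cone over a $t$-regular graph with $\sigma$ vertices, rooted at the apex, has distribution $\beta(\sigma,t)$. Let $W_n$ be the wheel with $n$ spokes, rooted at its hub. Taking $a=4$ and $b=t=2$ in (7.1), we find that
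$$
W_{36}*(W_{32}\vartriangleright W_{16})*(W_{32}\vartriangleright W_4)\quad\text{and}\quad W_{32}*(W_{36}\vartriangleright K_{1,4,4})*(W_{36}\vartriangleright K_{1,8})
$$
have the same spectral distribution, where the multipartite graphs are rooted at their singleton parts.
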